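# Distilling Diffusion Models into Mixtures of Gaussian Experts: Approximation, Subspace Recovery and Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang et al. (2026) observed that a small mixture of low-rank Gaussian experts generates images almost as well as a much larger U-Net. Their training guarantee needs an exactly specified model, known encoders, little overlap between modes and an initialization near the optimum. We show that all four requirements can be dropped once a diffusion model of any architecture is available as a teacher.

For an arbitrary data distribution with finite fourth moment, we give a polynomial-time algorithm that returns $k$ Gaussian experts with squared Wasserstein error $O(\mathrm{OPT}+\eta+\log k)$. Here $\mathrm{OPT}$ is the error of the best $k$ Gaussians with covariances at most $I$, and $\eta$ is the teacher's excess loss. The bound is independent of the dimension and of the condition numbers. Its proof rests on a new stability inequality for denoiser Jacobians. For multi-subspace multi-modal data, we also recover the subspaces without any angle condition and bound the score matching loss uniformly in the early stopping time. Finally, under the randomized exponential time hypothesis, the term $\log k$ is optimal up to a power of $\log\log k$, even for students with polynomially many experts and arbitrary covariances.

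## 1 Introduction

Images tend to lie near a union of low-dimensional sets, each carrying several modes. Wang et al. (2024) model such data with one Gaussian per subspace. Yang et al. (2026) place a mixture of low-rank Gaussians in each subspace and call the result MoLR-MoG. Its score is a softmax mixture of affine experts, the MoE-MoG network. In their experiments this network is competitive with a U-Net ten times its size.

Theory does not yet say how to find such a network. Yang et al. treat the encoders as given and prove local convergence for rank-one modes with small overlap. They leave global guarantees and non-Gaussian data open. From samples alone, the global problem faces statistical query and cryptographic barriers (Diakonikolas et al., 2017; Bruna et al., 2021).

These barriers apply to every architecture, so they say nothing about data on which a U-Net has already succeeded. Moreover, the objective analyzed by Yang et al. regresses on the true score, and a trained U-Net approximates that score. This suggests two questions.

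*If a large diffusion model has learned the data, can we efficiently find nearly the best small mixture of Gaussian experts, even when the data are not a Gaussian mixture?*

*How much accuracy must an efficient conversion lose?*

We answer both questions with bounds whose dependence on $k$ nearly matches.

### 1.1 Our Contribution

**Distillation for Arbitrary Data.** Theorem 4.3 finds $k$ Gaussian experts with squared Wasserstein error $O(\mathrm{OPT}+\eta+\log k)$. The algorithm consists of averages of teacher outputs and two calls to $k$-means. It needs no separation, minimum weight, lower bound on the covariances or warm start. The error tends to zero when $\mathrm{OPT}$, $\eta$ and the overlap do.

**Encoder Recovery and Global Training.** For MoLR-MoG data, the teacher reveals the subspace of a typical training point, however the subspaces cross or nest. Theorem 5.3 then gives score matching loss $O(\kappa^2\log k)$, where $\kappa$ is the condition number inside the subspaces. The loss is arbitrarily small if the modes have distinct affine hulls.

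**A Nearly Matching Lower Bound.** Theorem 6.2 excludes error $\log k/(\log\log k)^{C}$ in polynomial time. It holds even when $\mathrm{OPT}=0$ and the teacher has inverse-polynomial error.

## 2 Related Work

**Estimation Analysis for Gaussian Mixtures.** Wu & Cai (2026) give statistical rates for diffusion models on unions of subspaces. Algorithms for general mixtures run in polynomial time for fixed $k$ (Bakshi et al., 2022). Tuan & Hiep (2026) obtain polynomial time in $k$ for identity covariances, and Chen & Kalavasis (2026) obtain quasi-polynomial time for well-conditioned covariances. The outputs of these last two algorithms need not be Gaussian mixtures. With bounded covariances and means $k^c$ apart, statistical query algorithms need complexity $D^{\Omega(1/c)}$ (Diakonikolas et al., 2023). A teacher removes this barrier.

**Optimization Analysis for Gaussian Mixtures.** Zhou et al. (2025) prove global convergence of over-parameterized gradient EM for identity covariances and separation of order $\sqrt D$. Zhang et al. (2026) show that a closely related update needs almost this much separation. Tyurin (2026) recovers means by gradient descent on the reverse Fisher divergence. We know of no earlier polynomial-time guarantee with error logarithmic in $k$ for unknown covariances, with or without a teacher.

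**Extracting Structure from Scores.** Chewi et al. (2025) turn score estimates into density estimates. Gatmiry et al. (2025) locate the means of an identity-covariance mixture by denoising samples, which is the closest precursor of our algorithm. Stanczuk et al. (2024) and Kamkari et al. (2024) read normal spaces and local dimension from scores at small noise. We credit the remaining tools where they are used.

## 3 Preliminaries

Let $X\sim p$ take values in $\mathbb R^D$. Write $p_t$ for the density of $X_t=X+\sqrt t\,Z$, where $Z\sim N(0,I)$. The usual forward processes reduce to this one by rescaling and a time change. Unless stated otherwise, $C$ and $c$ are absolute constants.

We use the de Bruijn identity and a standard consequence of the convexity of KL:
$$
\frac{d}{dt}\mathrm{KL}(p_t\|q_t)=-\frac12\mathbb E_{p_t}\Big\|\nabla\log\frac{p_t}{q_t}\Big\|^2,
\qquad
\mathrm{KL}(p_t\|q_t)\le \frac{W_2^2(p,q)}{2t}. \tag{1}
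$$
In particular, the score matching loss with early stopping time $\delta$ is
$$
\mathcal L_\delta(q)=\frac12\int_\delta^\infty\mathbb E_{p_t}\|\nabla\log p_t-\nabla\log q_t\|^2dt=\mathrm{KL}(p_\delta\|q_\delta).
$$
Two further facts are used repeatedly. Bessel's inequality gives $\|\mathbb E[VZ^\top]\|_F^2\le\mathbb E\|V\|^2$ for any random vector $V$. A scalar Lipschitz function, applied to symmetric matrices, has the same Lipschitz constant in Frobenius norm.

### 3.1 Gaussian Experts and Teachers

Let $\mathcal G_k$ be the set of mixtures $q=\sum_{i\le k}w_ig_i$ with $g_i=N(\mu_i,\Sigma_i)$ and $0\preceq\Sigma_i\preceq I$. The upper bound only fixes the unit of length. After rescaling, a MoLR-MoG distribution belongs to $\mathcal G_k$, where $k$ counts the modes of all subspaces. The score of $q$ is the MoE-MoG network
$$
\nabla\log q_t(y)=-\sum_i r_i(y,t)(\Sigma_i+tI)^{-1}(y-\mu_i),\qquad r_i=w_ig_{i,t}/q_t .
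$$

A *teacher* is any measurable function $\hat s(y,t)$ that we can evaluate for $t\in[t_0,1]$. Its excess loss is
$$
\eta=\frac12\int_{t_0}^1\mathbb E\|\hat s(X_t,t)-\nabla\log p_t(X_t)\|^2dt .
$$
We assume nothing about its derivatives. The running time of our algorithms counts samples from $p$, teacher evaluations, Gaussian draws and real arithmetic, including spectral decompositions.

Fix a comparator $q^\star\in\mathcal G_k$. Couple $X$ optimally with $X'\sim q^\star$, and let $L$ be the mode that generated $X'$. We measure overlap by the routing entropy $\mathsf H=H(L\mid X_1)\le\log k$, and put
$$
\Delta=W_2^2(p,q^\star)+\eta+\mathsf H,\qquad
\Phi(a)=\bar a\log(ek/\bar a)\quad\text{with }\bar a=\min(a,1).
$$
The function $\Phi$ is concave and nondecreasing, with $\Phi(0)=0$ and $\Phi\le\log(ek)$. The algorithm does not know $q^\star$ or $L$.

## 4 Distill Any Diffusion Model With a Dimension-Free Error

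The optimal denoiser of $p$ is $m_t(y)=y+t\nabla\log p_t(y)$. For a Gaussian with covariance $\Sigma$, its Jacobian is $J_t(\Sigma)=\Sigma(\Sigma+tI)^{-1}$, and
$$
\Sigma=\int_0^\infty J_t(\Sigma)^2\,dt. \tag{2}
$$
We first show that this Jacobian is stable under Wasserstein perturbations.

**Lemma 4.1 (Jacobian Stability).** *For every $p$ with finite second moment and every Gaussian $g=N(\mu,\Sigma)$, possibly singular,*
$$
\int_0^\infty\mathbb E\|\nabla m_t(X_t)-J_t(\Sigma)\|_F^2\,dt\le 7\,W_2^2(p,g).
$$

The left side is the cost, after centering, of a stochastic localization coupling. Such couplings are known to give upper bounds on $W_2$ (Eldan et al., 2020; Alberts et al., 2025). The lemma gives the reverse bound for a Gaussian reference, with a constant independent of $\Sigma$.

**The algorithm.** Let $\varphi(\lambda)=\int_{1/2}^1\lambda/(\lambda+t)\,dt$ for $\lambda\in[0,1]$. Extend $\varphi^{-1}$ by constants to a map $\mathbb R\to[0,1]$.

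1. For a training point $x$, compute
$$
\hat J_t(x)=I+\sqrt t\,\mathbb E_Z[\hat s(x+\sqrt tZ,t)Z^\top],\qquad
\hat\Sigma(x)=\varphi^{-1}\Big(\mathrm{sym}\int_{1/2}^1\hat J_t(x)\,dt\Big).
$$
2. Run $k$-means on the matrices $\hat\Sigma(x)$ of one batch. Call the centers $\bar\Sigma_1,\dots,\bar\Sigma_k$.
3. For each $x$ in a fresh batch, let $\bar\Sigma_{j(x)}$ be the center nearest to $\hat\Sigma(x)$, and set
$$
\hat\mu(x)=x+2\int_{1/2}^1(\bar\Sigma_{j(x)}+tI)\,\mathbb E_Z\hat s(x+\sqrt tZ,t)\,dt .
$$
4. Run $k$-means on the sketches $(\hat\mu(x),\hat J(x),\hat\Sigma(x))$, with the $L^2[0,1]$ norm on $\hat J$. Each center $(m,J,S)$ gives an expert
$$
N\Big(m,\ \int_0^1J_tJ_t^\top dt+S^2(S+I)^{-1}\Big), \tag{3}
$$
whose weight is the frequency of its cluster.

Appendix A.2 specifies the numerical approximations. Step 2 is needed because the error of $\hat\Sigma(x)$ can align with $x$. Using that matrix directly in Step 3 could cost a factor $\sqrt D$.

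**Lemma 4.2 (Sketch Accuracy).** *Suppose $t_0\le\epsilon/(4D)$. Then*
$$
\mathbb E\Big[\|\hat\mu(X)-\mu_L\|^2+\int_0^1\|\hat J_t(X)-J_t(\Sigma_L)\|_F^2dt+\|\hat\Sigma(X)-\Sigma_L\|_F^2\Big]\le C(\Delta+\Phi(\Delta)+\epsilon).
$$

**Theorem 4.3 (Distillation).** *Let $p$ be any distribution with $\mathbb E\|X\|^4\le R^4$, where $R\ge1$. Let $\epsilon\in(0,1)$ and $t_0\le\epsilon/(4D)$. In time $\mathrm{poly}(k,D,R,1/\epsilon)$, the algorithm returns a mixture $q$ of at most $k$ Gaussians such that, for every $q^\star\in\mathcal G_k$,*
$$
\mathbb E\,W_2^2(p,q)\le C(\Delta+\Phi(\Delta)+\epsilon).
$$
*In particular,*
$$
\boxed{\ \mathbb E\,W_2^2(p,q)\le C\Big(\inf_{q^\star\in\mathcal G_k}W_2^2(p,q^\star)+\eta+\log(2k)\Big).\ }
$$

A single mode can have total variance $D$, so the additive error is $O(\log k/D)$ per coordinate. The theorem covers curved and non-Gaussian data, and the teacher's loss need not be small.

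*Proof Overview.* Over all noise levels up to $1$, revealing $L$ changes the score by at most $\mathsf H$ in the loss (compare Eldan, 2020). Given $L$, Lemma 4.1 compares the denoiser with that of $g_L$. Each training point thus supplies an approximate copy of the parameters of its own mode. Clustering these copies takes the place of nonconvex training.

## 5 Recover the Encoders Under MoLR-MoG Modeling

By (1), Theorem 4.3 bounds $\mathcal L_\delta$ with a factor $1/\delta$. To remove this factor, we must locate the subspaces much more accurately than the modes inside them.

**Assumption 5.1.** The data law is $p=q^\star\in\mathcal G_k$, with $\|\mu_i\|\le R$. All nonzero eigenvalues of the $\Sigma_i$ are at least $1/\kappa$.

The ranks and the arrangement of the subspaces are arbitrary and unknown. Modes with orthonormal factors, as in the score formula of Yang et al., have $\kappa=1$. Let $P_i$ project onto the range of $\Sigma_i$. The pair $(P_i,P_i^\perp\mu_i)$ determines the affine hull of mode $i$.

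**Lemma 5.2 (Subspace Recovery).** *Under Assumption 5.1, let $\zeta\in(0,1/2)$ and $t_0,\eta\le(\zeta/(kD\kappa))^C$. From one point $X$, in time $\mathrm{poly}(k,D,\kappa,1/\zeta)$, we can compute an orthogonal projection $\hat P(X)$ with*
$$
\Pr\big(\|\hat P(X)-P_L\|_F>\zeta\big)\le\zeta .
$$

**Theorem 5.3 (Global Training).** *Under Assumption 5.1, let $\delta,\epsilon\in(0,1)$ and $\Pi=kD\kappa(R+2)/(\delta\epsilon)$. Suppose $t_0,\eta\le\Pi^{-C}$. Each of the following can be achieved in time $\mathrm{poly}(\Pi)$ by a mixture $q$ of at most $k$ Gaussians.*

1. *Without further assumptions, $\mathbb E\,\mathcal L_\delta(q)\le C\kappa^2\Phi(\mathsf H)+\epsilon\le C'\kappa^2\log(2k)$.*
2. *If the pairs $(P_i,P_i^\perp\mu_i)$ are at mutual distance at least $\epsilon$, then $\mathcal L_\delta(q)\le\epsilon$ with probability at least $0.9$.*

*Proof Overview.* At one noise level, a stack of nearby parallel hulls can imitate an extra tangent direction. Each level at which this happens consumes likelihood, so it happens at only logarithmically many levels. Averaging over a longer range of levels exposes the normal space.

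**Remark 5.4 (Comparison with local convergence).** Theorem 5.3 needs no given encoders, warm start or restriction to rank one, and an approximate score suffices. It concerns our algorithm, and makes no claim about plain gradient descent.

## 6 The Logarithmic Term Is Nearly Optimal

**Assumption 6.1 (Randomized ETH).** For some $c>0$, no bounded-error randomized algorithm decides $n$-variable 3SAT in time $2^{cn}$.

In this section, algorithms are randomized Turing machines that read samples and teacher values to finite precision.

**Theorem 6.2 (Hardness of Distillation).** *Under Assumption 6.1, for every $c_0$ there is a $c_1$ such that the following task cannot be solved with probability $2/3$ in time $(kD)^{c_0}$.*

*The target $p\in\mathcal G_k$ has zero means and diagonal covariances between $I/4$ and $I$, and $D\le(\log k)^6$. The algorithm receives samples and a teacher whose excess loss over all $t>0$ is at most $(kD)^{-c_0}$. It must output a finite Gaussian mixture $q$, of any size and with any covariances, such that*
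$$
\mathcal L_1(q)\le\frac{\log k}{(\log\log k)^{c_1}} .
$$

By (1), the same lower bound holds for $W_2^2(p,q)$ and for $\mathcal L_\delta(q)$ with $\delta\le1$. These targets have $\mathrm{OPT}=0$ and $\kappa\le4$. Hence the logarithmic terms in Theorems 4.3 and 5.3 are both nearly optimal.

*Proof Overview.* Each mode stores a zero-knowledge proof in small changes of variance. The samples and the score reveal so few proof bits that both can be simulated without a witness. Any good Gaussian mixture, however, contains an expert whose variances certify satisfiability.

## 7 Conclusion

A trained diffusion model makes it tractable to fit Gaussian experts to arbitrary data, up to a constant factor and an additive $\log k$. The additive term is nearly unavoidable. For multi-subspace data, the teacher also supplies the encoders. Thus, whenever a small MoE-MoG network fits the data and some diffusion model has learned them, a nearly as good small network can be found efficiently.

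**Future work and limitation.** We do not show how to train the teacher, and we have not optimized the polynomial running times. We do not know whether the factor $\kappa^2$ can be made polylogarithmic in $\kappa$. The lower bound relies on a recent preprint of Park & Fan (2026). The upper bounds do not.

# Appendix

## A Distillation for Arbitrary Data

### A.1 Proof of Lemma 4.1

Translate so that $\mu=0$. We may assume that $p$ has compact support and $\Sigma\succ0$. For the general case, condition $p$ on growing balls and add a vanishing multiple of $I$ to $\Sigma$. The smoothed densities and Jacobians converge pointwise, so Fatou's lemma applies.

Put
$$
\omega=W_2^2(p,g),\quad u_t=\log(p_t/g_t),\quad e_t=t\nabla u_t,\quad K(t)=\mathrm{KL}(p_t\|g_t),\quad J_t=J_t(\Sigma).
$$
Then $\nabla e_t=\nabla m_t-J_t$. Expectations involving $u_t$ or $e_t$ are under $p_t$.

**Step 1: an energy identity.** We have $\partial_tu=\frac12\Delta u+\frac12\|\nabla u\|^2+\nabla\log g_t\cdot\nabla u$, where $\Delta$ here is the Laplacian. Differentiating and integrating by parts gives
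$$
\frac d{dt}\mathbb E\|\nabla u_t\|^2=-\mathbb E\|\nabla^2u_t\|_F^2-2\mathbb E[\nabla u_t^\top(\Sigma+tI)^{-1}\nabla u_t].
$$
Equivalently, $\frac d{dt}\mathbb E\|e_t\|^2=-\mathbb E\|\nabla e_t\|_F^2+\frac2t\mathbb E[e_t^\top J_te_t]$.

By (1), $\int_a^\infty t^{-2}\mathbb E\|e_t\|^2dt\le\omega/a$ for every $a>0$. Hence $\liminf_{t\to0}\mathbb E\|e_t\|^2\le\omega$, and
$$
\int_0^\infty\mathbb E\|\nabla e_t\|_F^2dt\le\omega+2\int_0^\infty\mathbb E[e_t^\top J_te_t]\frac{dt}t. \tag{4}
$$

**Step 2: a noisier channel.** Let $\tilde K(t)$ be the KL divergence between $p$ and $g$ after both are convolved with $N(0,tI+\frac{t^2}4\Sigma^{-1})$. We claim that
$$
\int_0^\infty\tilde K(t)\,dt\le\omega. \tag{5}
$$
Let $\phi=N(0,I)$, $G_t=2\Sigma+tI$ and $A_t=2\Sigma G_t^{-1}$. Whitening shows that $\tilde K(t)=\mathrm{KL}(\nu_t\|\phi)$, where $\nu_t$ is the law of $A_t\Sigma^{-1/2}X+(I-A_t^2)^{1/2}Z$. Since $\dot A_t=-G_t^{-1}A_t$, the curve $\nu_t$ solves the continuity equation with velocity $-G_t^{-1}\nabla\log(\nu_t/\phi)$. Compact support makes this velocity globally Lipschitz, locally uniformly in $t>0$.

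Let $W(t)$ be the minimum of $\mathbb E\langle Y-Z,G_t(Y-Z)\rangle$ over couplings of $Y\sim\nu_t$ and $Z\sim\phi$. It is continuous, and $W(0)=2\omega$. Take an optimal coupling and move $Y$ along the velocity field. The upper right derivative satisfies
$$
D^+W(t)\le\mathbb E\|Y-Z\|^2-2\mathbb E\langle\nabla\log(\nu_t/\phi)(Y),Y-Z\rangle .
$$
For the differential entropy $h$, displacement convexity gives
$$
h(\phi)-h(\nu_t)\le\mathbb E\langle\nabla\log\nu_t(Y),Y-Z\rangle
$$
(see Cordero-Erausquin, 2002). This inequality is invariant under linear changes of coordinates, so it holds for the cost defined by $G_t$. Add the expectation of the identity $\frac12\|Y\|^2-\frac12\|Z\|^2=\langle Y,Y-Z\rangle-\frac12\|Y-Z\|^2$ to obtain
$$
\tilde K(t)\le\mathbb E\langle\nabla\log(\nu_t/\phi)(Y),Y-Z\rangle-\tfrac12\mathbb E\|Y-Z\|^2 .
$$
Thus $D^+W\le-2\tilde K$, which proves (5).

**Step 3: comparing the channels.** Add $N(0,\frac{t^2}4\Sigma^{-1})$ noise to $X_t$ and call the result $\tilde X_t$. Under $g$, the law of $X_t$ given $\tilde X_t$ is Gaussian with covariance
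$$
t^2(\Sigma+tI)(2\Sigma+tI)^{-2}\preceq t(I-J_t).
$$
Under $p$, the conditional law has density proportional to $e^{u_t}$ relative to this Gaussian. The chain rule and the Gaussian logarithmic Sobolev inequality therefore give
$$
K(t)\le\tilde K(t)+\frac1{2t}\mathbb E[e_t^\top(I-J_t)e_t].
$$
By (1), $(tK)'=K-\frac1{2t}\mathbb E\|e_t\|^2$. It follows that $\frac1{2t}\mathbb E[e_t^\top J_te_t]\le\tilde K-(tK)'$. Integrating, and using (5) and $0\le tK\le\omega/2$, gives
$$
\int_0^\infty\mathbb E[e_t^\top J_te_t]\frac{dt}t\le3\omega .
$$
Substitution in (4) finishes the proof. ∎

### A.2 Proof of Lemma 4.2

**Implementation.** Project $\sqrt t\,\hat s$ onto a ball of polynomial radius $M$. Since $\sqrt t\,\nabla\log p_t(X_t)=-\mathbb E[Z\mid X_t]$, the new excess loss on any interval $[a,1]\subset[t_0,1]$ is at most $2\eta+3D^2M^{-2}\log(1/a)$. All integrands now have polynomially bounded moments. Monte Carlo integration and clipping therefore contribute mean square errors below any prescribed inverse polynomial, at polynomial cost. We absorb these errors into $\epsilon$, using the subadditivity of $\Phi$.

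Divide $[0,1]$ into cells of width $b=1/(2\lceil D/\epsilon\rceil)\ge t_0$. Set $\hat J=0$ on the first cell and replace it by its average on each other cell. The eigenvalues of $J_t(\Sigma)$ are monotone in $t$ and lie in $[0,1]$. The same operation thus changes $J(\Sigma)$ by at most $2Db\le\epsilon$ in squared norm. It does not change integrals over $[1/2,1]$.

**Covariances.** Let $p^i$ be the law of $X$ given $L=i$. Then $\sum_iw_iW_2^2(p^i,g_i)\le W_2^2(p,q^\star)$. Since $\sum_iw_i\mathrm{KL}(p^i_t\|p_t)=I(L;X_t)$, identity (1) gives
$$
\frac12\int_0^1\mathbb E\|\nabla\log p_t^L(X_t)-\nabla\log p_t(X_t)\|^2dt\le\mathsf H. \tag{6}
$$
Let $m_t^i$ be the denoiser of $p^i$. If $\hat s$ were $\nabla\log p_t^i$, Gaussian integration by parts would give $\hat J_t(x)=\mathbb E_Z\nabla m_t^i(x+\sqrt tZ)$. Before discretization, Bessel's and Jensen's inequalities therefore give
$$
\mathbb E\|\hat J_t(X)-J_t(\Sigma_L)\|_F^2\le2t\,\mathbb E\|\hat s(X_t,t)-\nabla\log p_t^L(X_t)\|^2+2\,\mathbb E\|\nabla m_t^L(X_t)-J_t(\Sigma_L)\|_F^2 .
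$$
By (6) and Lemma 4.1, the integral over $[b,1]$ is at most $C\Delta$. Averaging on cells does not increase this error. Since $\varphi'\ge1/9$ on $[0,1]$, we also get $\mathbb E\|\hat\Sigma(X)-\Sigma_L\|_F^2\le C\Delta$.

**Clustering.** We use a polynomial-time constant-factor algorithm for $k$-means whose centers are input points (Jain & Vazirani, 2001). Suppose its inputs are $n$ independent copies of a vector $Y$ with $\mathbb E\|Y-\theta_L\|^2\le v$ and $\mathbb E\|Y\|^4\le\rho^4$. We claim that its centers $c_j$ and frequencies $\pi_j$ satisfy
$$
\mathbb E\,W_2^2\Big(\sum_iw_i\delta_{\theta_i},\sum_j\pi_j\delta_{c_j}\Big)\le C\big(v+\rho^2\sqrt{k/n}\big). \tag{7}
$$
Put $\theta_i'=\mathbb E[Y\mid L=i]$. Both $\mathbb E\|Y-\theta'_L\|^2$ and $\mathbb E\|\theta_L-\theta'_L\|^2$ are at most $v$. The $\theta_i'$ are feasible centers, so the expected average clustering cost is at most $Cv$. Replacing the weights $w_i$ of the $\theta'_i$ by the empirical label frequencies $\hat w_i$ costs at most
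$$
2\sum_i\mathbb E|w_i-\hat w_i|\,\|\theta_i'\|^2\le2\sum_i\sqrt{w_i/n}\,\|\theta'_i\|^2\le2\rho^2\sqrt{k/n}
$$
in expected $W_2^2$. The triangle inequality proves (7).

**Means.** Let $E_{ij}=\bar\Sigma_j-\Sigma_i$, so that $\|E_{ij}\|_{\rm op}\le1$. By (7) and the choice of the nearest center, $\mathbb E\|E_{L,j(X)}\|_F^2\le C\Delta$. Define $b_i(x)=2\int_{1/2}^1(\Sigma_i+tI)^{-1}(x-\mu_i)\,dt$. Then
$$
\hat\mu(x)-\mu_i=-E_{i,j(x)}b_i(x)+2\int_{1/2}^1(\bar\Sigma_{j(x)}+tI)\,\mathbb E_Z[\hat s-\nabla\log g_{i,t}](x+\sqrt tZ)\,dt .
$$
The last term has mean square at most $C\Delta$, by (6) and by (1) applied to each pair $(p^i,g_i)$. Also $\|b_L(X)-b_L(X')\|\le2\|X-X'\|$. It remains to bound $E_{L,j(X)}b_L(X')$.

Condition on the centers and on $L=i$. The vector $b_i(X')$ is centered Gaussian with covariance at most $I$. For any fixed matrix $E\ne0$,
$$
\log\mathbb E\exp\frac{\|Eb_i(X')\|^2}{4\|E\|_{\rm op}^2}\le\frac{\|E\|_F^2}{2\|E\|_{\rm op}^2}.
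$$
Let $\beta_{ij}=\Pr(j(X)=j\mid L=i)$. Jensen's inequality gives
$$
\mathbb E\big[\|E_{ij}b_i(X')\|^2\mid L=i,\ j(X)=j\big]\le2\|E_{ij}\|_F^2+4\|E_{ij}\|_{\rm op}^2\log(1/\beta_{ij}).
$$
Put $a=\sum_{ij}w_i\beta_{ij}\|E_{ij}\|_{\rm op}^2\le1$. By concavity of the logarithm,
$$
\sum_{ij}w_i\beta_{ij}\|E_{ij}\|_{\rm op}^2\log(1/\beta_{ij})\le a\log(k/a)\le\Phi(a).
$$
Finally, average over the centers. Since $\mathbb Ea\le C\Delta$, concavity gives $\mathbb E\Phi(a)\le C\Phi(\Delta)$. ∎

### A.3 Proof of Theorem 4.3

Let $\theta_i=(\mu_i,J(\Sigma_i),\Sigma_i)$. For a center $c=(m,J,S)$, let $h_c$ be the Gaussian (3), and extend $J$ by $J_t=J_t(S)$ for $t>1$. For a Brownian motion $(B_t)$, formulas (2) and (3) show that
$$
m+\int_0^\infty J_t\,dB_t\sim h_c,\qquad\mu_i+\int_0^\infty J_t(\Sigma_i)\,dB_t\sim g_i .
$$
The map $\lambda\mapsto\lambda/(\lambda+t)$ is $1/t$-Lipschitz on $[0,\infty)$. The Itô isometry thus gives $W_2^2(g_i,h_c)\le\|\theta_i-c\|^2$.

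Consequently $\mathbb E\,W_2^2(q^\star,q)$ is at most the left side of (7). The sketches have polynomial dimension and polynomially bounded fourth moments. Lemma 4.2 and (7), with polynomial $n$, give $\mathbb E\,W_2^2(q^\star,q)\le C(\Delta+\Phi(\Delta)+\epsilon)$. The triangle inequality completes the proof. ∎

## B Encoder Recovery

### B.1 Proof of Lemma 5.2

Write $f=-\sqrt t\,\nabla\log p_t$ and $f_i=-\sqrt t\,\nabla\log g_{i,t}$, so that $f=\sum_jr_jf_j$. Set
$$
\zeta'=\zeta/5,\qquad\tau=\zeta/(1000\sqrt D),\qquad\Lambda=400\log(k/\zeta'^2).
$$
We choose $t_1$ below. For fixed $x$, let $\langle\cdot\rangle$ denote the average over $Z\sim N(0,I)$ and log-uniform $t\in[e^{-\Lambda}t_1,t_1]$, with functions evaluated at $x+\sqrt tZ$.

**Step 1: tangent directions.** We show that
$$
\mathbb E\|P_Lf(X_t)\|^2\le Ck^2D(\kappa t)^{1/8}. \tag{8}
$$
By Jensen's inequality and $p_tr_ir_j\le\min(g_{i,t},g_{j,t})$, the left side is at most $\sum_{ij}\int\min(g_{i,t},g_{j,t})\|P_if_j\|^2$.

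Fix $i,j$. Write $f_j=M\xi$, where $M=\sqrt t(\Sigma_j+tI)^{-1/2}$ and $\xi=(\Sigma_j+tI)^{-1/2}(y-\mu_j)$. Let $\alpha=\|P_iM\|_{\rm op}\le1$ be attained at a unit vector $v$. We may assume $\alpha>0$.

The variable $v^\top\xi$ has variance $1$ under $g_{j,t}$ and at least $\alpha^2/(\kappa t)$ under $g_{i,t}$. The Hellinger affinity of these one-dimensional Gaussians gives
$$
\int\min(g_{i,t},g_{j,t})\le\sqrt2\,(\kappa t/\alpha^2)^{1/4}.
$$
By Cauchy–Schwarz and $\mathbb E_{g_{j,t}}\|\xi\|^4\le3D^2$, the $(i,j)$ term is at most $CD\alpha^{7/4}(\kappa t)^{1/8}$. This proves (8).

Also $\mathbb E\|P_Lf_L(X_t)\|^2\le D\kappa t$. By Markov's inequality, a sufficiently small inverse polynomial $t_1$ ensures
$$
\langle\|P_Lf\|^2\rangle\le\tau^2,\qquad\langle\|P_Lf_L\|^2\rangle\le\tau^2 \tag{9}
$$
with probability at least $1-2\zeta'$.

**Step 2: normal directions.** The heat equation and Gaussian integration by parts give the pointwise identity used by Kong et al. (2023):
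$$
2t\frac d{dt}\mathbb E_Z\log p_t(x+\sqrt tZ)=\mathbb E_Z\|Z-f\|^2-D.
$$
The same identity holds for $g_{i,t}$ and $f_i$. With $U(t)=\mathbb E_Z\log(p_t/g_{L,t})(X+\sqrt tZ)$, we obtain
$$
\big\langle\|Z-f\|^2-\|Z-f_L\|^2\big\rangle=\frac2\Lambda\big(U(t_1)-U(e^{-\Lambda}t_1)\big).
$$
We always have $U\ge\log w_L$, and Jensen's inequality gives $\mathbb Ee^{U(t_1)}\le1$. With probability at least $1-2\zeta'$, both $w_L\ge\zeta'/k$ and $U(t_1)\le\log(1/\zeta')$. The right side is then at most $1/200$.

Since $X$ lies on the hull of mode $L$, we have $P_L^\perp f_L=P_L^\perp Z$. By (9), the tangent contributions to the left side cancel up to $5\tau\sqrt D$. Therefore
$$
\langle\|P_L^\perp(Z-f)\|^2\rangle\le1/100 .
$$

**Step 3: the estimator.** Put $N=\langle fZ^\top\rangle$. Bessel's inequality gives $\|P_LN\|_F\le\tau$ and $\|P_L^\perp N-P_L^\perp\|_F\le1/10$.

Replacing the score by the teacher changes $N$ by at most $2\eta/\Lambda$ in mean square. Clipping and Monte Carlo integration, as in Appendix A.2, thus give $\hat N$ with $\|\hat N-N\|_F\le\tau$, with probability at least $1-\zeta'$. Only inverse-polynomial times are queried.

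Let $\hat P^\perp$ project onto the left singular vectors of $\hat N$ with singular values above $1/2$. Since $\|\hat N-P_L^\perp\|_{\rm op}<1/4$, it has the same rank as $P_L^\perp$. Hence
$$
\|\hat P-P_L\|_F=\sqrt2\,\|P_L\hat P^\perp\|_F\le2\sqrt2\,\|P_L\hat N\|_F\le6\tau\le\zeta.\qquad∎
$$

### B.2 Proof of Theorem 5.3

Let $\Omega=(R+1)/\delta$, and let $\hat a(x)$ be the projection of $\hat P(x)^\perp x$ onto the ball of radius $R$. Run $k$-means on the sketches $(\hat\mu,\hat\Sigma,\Omega\hat P,\Omega\hat a)$. Their targets are
$$
\theta_i=(\mu_i,\Sigma_i,\Omega P_i,\Omega P_i^\perp\mu_i).
$$
Here $\Delta=\mathsf H+\eta$ and $\mathsf H\le\Phi(\mathsf H)$. Also $P_L^\perp X=P_L^\perp\mu_L$. Lemmas 4.2 and 5.2 therefore bound the mean square sketch error by $C\Phi(\mathsf H)$ plus an arbitrarily small inverse polynomial.

Given a center $c=(m,S,\Omega Q,\Omega a)$, set $\tilde\mu=Qm+a$. Let $\tilde\Sigma$ be the Frobenius projection of $S$ onto the convex set $\{M:Q/\kappa\preceq M\preceq Q\}$. It is computed by clipping the eigenvalues of $QSQ$ on the range of $Q$. With $A=\tilde\Sigma+\delta I$ and $B=\Sigma_i+\delta I$, we claim that
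$$
\mathrm{KL}\big(N(\mu_i,B)\,\|\,N(\tilde\mu,A)\big)\le C\kappa^2\|c-\theta_i\|^2. \tag{10}
$$

Put $E=\Sigma_i-\tilde\Sigma$ and $\rho=\|Q-P_i\|_F$. The inequality $x-1-\log x\le(x-1)^2/x$ bounds twice the divergence by
$$
\|A^{-1/2}(\tilde\mu-\mu_i)\|^2+\|A^{-1/2}EB^{-1/2}\|_F^2 .
$$
The first norm is at most $\sqrt\kappa\|m-\mu_i\|+\delta^{-1/2}(\|a-P_i^\perp\mu_i\|+R\rho)$.

For the second norm, write $E=QEP_i+Q^\perp E+QEP_i^\perp$. Each of the last two terms has Frobenius norm at most $\rho$. The second norm is therefore at most $\kappa\|E\|_F+2\rho/\delta$. The matrix $Q(\Sigma_i+P_i^\perp)Q$ lies in the convex set and within $2\rho$ of $\Sigma_i$, so $\|E\|_F\le\|S-\Sigma_i\|_F+4\rho$. This proves (10).

Part 1 follows from (7), (10) and the joint convexity of KL.

For part 2, take polynomially many samples $n$ and apply Lemma 5.2 with a sufficiently small inverse polynomial $\zeta$. With probability $0.99$, every pair $(\hat P,\hat a)$ is within $\epsilon/10$ of its target. Thresholding distances at $\epsilon/2$ then recovers all labels.

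Replace $(\hat\mu,\hat\Sigma)$ by the empirical moments of each class, take $(\hat P,\hat a)$ from one member, and use the class frequencies as weights. For the true classes, the frequency-weighted mean square error of these moments is $O(kD^2/n)$. The error in the weights is bounded as in (7). Now (10) and Markov's inequality give the claim. ∎

## C Proof of Theorem 6.2

Suppose an algorithm for the task exists, with $c_1$ to be chosen later. By the sparsification lemma (Impagliazzo et al., 2001), it suffices to decide 3SAT with $n$ variables and $O(n)$ clauses in time $2^{o(n)}$. Throughout, $n$ is large.

### C.1 The Target Mixture

We use the following result.

**Theorem (Park & Fan, 2026).** *For all polynomials $T$ and $b$, every relation in $\mathrm{NTIME}(T)$ has a binary PCP of length $(T+b)\,\mathrm{polylog}(T+b)$, with $O(1)$ non-adaptive queries, perfect completeness and soundness error $1/2$. It is perfect zero knowledge, with an efficient simulator, against verifiers making at most $b$ queries.*

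Pad the formula to length $n\,\mathrm{polylog}\,n$, so that assignments can be checked in linear time. We obtain proofs in $\{\pm1\}^\ell$ with $n\le\ell\le n\,\mathrm{polylog}\,n$. Each test reads between $1$ and $r=O(1)$ distinct positions. If the formula is satisfiable, any $n$ positions of the random honest proof can be sampled efficiently from the formula alone.

Draw $M=100\ell$ tests. If the formula is unsatisfiable, Hoeffding's inequality and a union bound show that, with probability $1-o(1)$, every string fails at least a third of them.

If position $a$ occurs in $d_a$ tests, make $d_a$ copies of it. The total number of copies is $m\in[M,rM]$. Copying an honest proof gives a random $w\in\{\pm1\}^m$. Set
$$
T=\lceil n/\log n\rceil,\quad k=\sum_{j\le T}\binom mj,\quad A=4c_0+10,\quad\alpha=\Big(\frac T{em}\Big)^A,\quad B=m^4,\quad D=mB .
$$
Since $2^T\le k\le(em/T)^T$, we have $\log k=o(n)$ and $D\le(\log k)^6$. Moreover,
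$$
\sum_{j\ge T}\binom mj\alpha^j\le\sum_{j\ge T}(em\alpha/T)^j\le2k^{1-A}. \tag{11}
$$

Suppose the formula is satisfiable. By Carathéodory's theorem, some distribution $\nu$ on at most $k$ copied honest proofs has the same moments as $w$ up to order $T$. It therefore has the same marginals on any $T$ coordinates. Define
$$
P_\pm=N\Big(0,\tfrac12\big(1\pm\alpha/\sqrt B\big)I_B\Big),\qquad p=\mathbb E_{w\sim\nu}\bigotimes_{j\le m}P_{w_j}.
$$
This is a valid target. The reduction never needs to compute $\nu$.

### C.2 Simulating the Samples and the Teacher

**Samples.** We use the reduction from noisy observations to random probes (Duc et al., 2014). Pinsker's inequality gives $\mathrm{TV}(P_+,P_-)\le\alpha$. For each block, draw a maximal coupling of $P_+$ and $P_-$. The bit $w_j$ is needed only when the two draws differ. By (11), at most $T$ bits are needed, except with probability $2k^{1-A}$. The simulator supplies them. All $(kD)^{c_0}$ samples are thus simulated with total variation error $o(1)$.

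**Teacher.** Put $a_S=\mathbb E_\nu\prod_{j\in S}w_j$. With $k^{O(A)}$ simulator calls, we estimate all $a_S$ with $|S|\le T$ to accuracy $k^{-A}$, with probability $1-o(1)$.

At time $t$, define
$$
\rho=\Big(\frac{P_{+,t}+P_{-,t}}2\Big)^{\otimes m},\qquad
\tau_S(y)=\prod_{j\in S}\frac{P_{+,t}(y_j)-P_{-,t}(y_j)}{P_{+,t}(y_j)+P_{-,t}(y_j)} .
$$
With $\bar w_j=\mathbb E[w_j\mid X_t=y]$, expanding the product gives
$$
F:=p_t/\rho=\sum_Sa_S\tau_S,\qquad F_j:=\bar w_jF=\sum_Sa_{S\triangle\{j\}}\tau_S .
$$
Form $\hat F$ and $\hat F_j$ by keeping $|S|<T$ and using the estimated coefficients. Then replace $\hat F$ by $\max(\hat F,k^{-A})$. Since $\mathbb E_\rho|\tau_S|\le\alpha^{|S|}$, inequality (11) bounds both $L^1(\rho)$ errors by $4k^{1-A}$.

Let $\hat w_j$ be $\hat F_j/\hat F$ clipped to $[-1,1]$. Considering the cases $\hat F<F/2$ and $\hat F\ge F/2$ separately gives
$$
F|\hat w_j-\bar w_j|\le4\big(|\hat F-F|+|\hat F_j-F_j|\big).
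$$
Thus $\mathbb E_{p_t}|\hat w_j-\bar w_j|\le32k^{1-A}$.

Block $j$ of the score is $\frac{1+\bar w_j}2s_++\frac{1-\bar w_j}2s_-$, where $s_\pm=\nabla\log P_{\pm,t}(y_j)$. Our teacher uses $\hat w_j$ in this formula. Since $\|s_+-s_-\|\le C\|y_j\|/(1+t)^2$, Cauchy–Schwarz bounds its total excess loss by
$$
CDk^{(1-A)/2}\int_0^\infty(1+t)^{-3}dt\le(kD)^{-c_0}.
$$

We can therefore run the assumed algorithm in time $2^{o(n)}$, including all computations to the required precision. We reject if the time limit is exceeded. The output $q$ has at most $e^m$ components.

### C.3 A Test for Satisfiability

Scale $p_1$ and $q_1$ by $\sqrt{2/3}$, and call the results $P$ and $Q$. The components of $P$ have block variances $1+\alpha'w_j/\sqrt B$, where $\alpha'=\alpha/3$.

Put $\xi_j(x)=(\|x_j\|^2-B)/\sqrt B$ and $\chi=\mathbb Ee^{\mathrm i\xi_1(Z)}$. Then $|\chi|=(1+4/B)^{-B/4}\ge1/e$. For a position $a$ and a sign $b$, define
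$$
\psi_{a,b}(\xi)=\frac1{d_a}\sum_{j\text{ a copy of }a}\Big(1-\mathrm{Re}\frac{e^{\mathrm i(\xi_j+b\alpha')}}{\chi}\Big),
\qquad
\Psi=\frac1M\sum_{\text{tests}}\ \sum_{\text{rejected }(b_a)}\ \prod_{a\text{ read}}\psi_{a,b_a}.
$$
In each coordinate, $\Psi$ has oscillation and Lipschitz constant $O(1/m)$.

Let $\bar\Psi(\theta)=\mathbb E\Psi(\theta+\xi(Z))$. By independence, it is obtained by replacing each summand of $\psi_{a,b}$ with $1-\cos(\theta_j+b\alpha')$. Put $\beta=(\alpha'^2/3)^r/12$. Then:

- For every copied honest proof $w$, we have $\bar\Psi(\alpha'w)=0$.
- If every string fails a third of the tests, then $\bar\Psi(\theta)\ge4\beta$ for all $\theta$. Indeed, assign each position the sign of $\sin\theta_j$ at an independently chosen random copy. The mean of $\psi_{a,b}$ is at least $\alpha'^2/3$ times the probability that position $a$ receives $b$.

For each component $N(v_l,\Gamma_l)$ of $Q$, let $S_l$ be $\Gamma_l^{1/2}$ with its eigenvalues capped at $2$. For a matrix $S$ with diagonal blocks $S_{jj}$, set $\theta_j(S)=2\,\mathrm{tr}(S_{jj}-I_B)/\sqrt B$.

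The reduction accepts if $\bar\Psi(\theta(S_l))<3.5\beta$ for some $l$. It accepts an unsatisfiable formula with probability $o(1)$. For a satisfiable formula, we will prove that
$$
\bar\Psi(\theta(S_l))\ge3\beta\ \text{ for all }l\quad\Longrightarrow\quad\mathrm{KL}(P\|Q)\ge c\beta^2m. \tag{12}
$$
Here $\beta\ge(\log n)^{-O(A)}$, $m\ge\log k$ and $\log\log k\ge\frac12\log n$. For large $c_1$, the bound in (12) exceeds $\log k/(\log\log k)^{c_1}$. A successful run therefore makes the reduction accept, which contradicts Assumption 6.1.

### C.4 Arbitrary Covariances Cannot Evade the Test

It remains to prove (12). Call $N(v,S^2)$ *regular* if $0\preceq S\preceq2I$ and $\|v\|^2+\|S-I\|_F^2\le2000m$.

**Step 1: regular Gaussians.** Write $E=S-I$ and $x=Z+v+EZ$. Then
$$
\|x_j\|^2-\|Z_j\|^2-2\,\mathrm{tr}E_{jj}=2\langle Z_j,v_j\rangle+2\big(\langle Z_j,(EZ)_j\rangle-\mathrm{tr}E_{jj}\big)+\|(v+EZ)_j\|^2 .
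$$
Gaussian concentration and the Hanson–Wright inequality bound the right side in absolute value by $Cm$ for all $j$, except with probability $e^{-m}$. On this event, $\xi(x)=\xi(Z)+\theta(S)+O(1/m)$ in every coordinate. McDiarmid's inequality for $\Psi(\theta(S)+\xi(Z))$ now gives
$$
\Pr\big(|\Psi(\xi(x))-\bar\Psi(\theta(S))|>\beta\big)\le3e^{-c\beta^2m}. \tag{13}
$$
The components of $P$ are regular and have $\theta_j(S)=\alpha'w_j+O(B^{-1/2})$. Hence $P(\Psi(\xi)\le1.5\beta)=1-o(1)$.

**Step 2: all other Gaussians.** Let $W_l$ be the eigenspace of $S_l$ for the eigenvalue $2$. Component $l$ of $Q$ is a mixture of the Gaussians $N(v,S_l^2)$ with $v\in v_l+W_l$. We construct a set $G$ with $P(G)=1-o(1)$ such that each of these Gaussians is either regular or gives $G$ mass at most $e^{-m}$.

Fix $l$, drop it from $S_l$ and $W_l$, and write $\phi=N(0,I)$. We impose at most two conditions, each of which fails under $\phi$ with probability at most $e^{-5m}$.

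*First condition.* The marginal of $N(v,S^2)$ on $W^\perp$ does not depend on $v\in v_l+W$. For $s\in[0,2]$, we have $\sqrt{2s/(1+s^2)}\le e^{-(s-1)^2/10}$. If $\|(S-I)|_{W^\perp}\|_F^2\ge50m$, this marginal therefore has Hellinger affinity at most $e^{-5m}$ with the standard Gaussian. Some event then has probability at least $1-e^{-5m}$ under $\phi$ and at most $e^{-5m}$ under every $N(v,S^2)$. In that case we impose this event.

*Second condition.* Let $d=\dim W$, $V=W+\mathbb Rv_l$ and $\varrho=\sqrt{d+1}+\sqrt{10m}$. We require the projection of $x$ onto $V$ to have norm at most $\varrho$.

- If $d\ge100m$, Anderson's inequality bounds the probability of this event under $N(v,S^2)$ by $\Pr(2\|Z_W\|\le\varrho)\le e^{-m}$.
- If $\|v\|>3\varrho$, its probability is at most $e^{-m}$. Indeed $v\in V$, and the projection of $SZ$ onto $V$ has norm at most $2\varrho$ except with probability $e^{-5m}$.

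In all remaining cases, $\|S-I\|_F^2\le150m$ and $\|v\|\le42\sqrt m$, so the Gaussian is regular.

Let $G$ be the intersection of these conditions over all $l$. Then $\phi(G^c)\le2e^{-4m}$. Also
$$
\int P^2/\phi\le(1-\alpha'^2/B)^{-D/2}\le e^m .
$$
Cauchy–Schwarz gives $P(G^c)\le e^{-m}$.

**Step 3: conclusion.** The event $\mathcal A=G\cap\{\Psi(\xi)\le1.5\beta\}$ has $P(\mathcal A)=1-o(1)$. Under the hypothesis of (12), inequality (13) and Step 2 give $Q(\mathcal A)\le3e^{-c\beta^2m}$. By data processing,
$$
\mathrm{KL}(P\|Q)\ge P(\mathcal A)\log\frac1{Q(\mathcal A)}-\log2\ge c'\beta^2m .
$$
This proves (12) and the theorem. ∎
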